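# Why Does the Warm-Up Schedule Converge? A One-Square Proof for Norm-Constrained Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Riabinin et al. (2026) for norm-constrained optimizers whose learning rate warms up and then decays. We prove it, with the same hypotheses and constant, by integrating along one step and completing one square. The proof needs no reciprocal gaps, Cauchy–Schwarz inequality, auxiliary step sizes or recurrence lemma. After a change of scale, the same two inequalities give the weight-decay theorem and show that two of its hypotheses are unnecessary. We also derive the stochastic theorem from a pathwise estimate.

## 1 Introduction

We consider the optimization problem

$$f^\star := \min_{x\in\mathcal X} f(x), \tag{1}$$

where $\mathcal X$ is a finite-dimensional inner product space and $f$ is a differentiable loss with a minimizer $x^\star$. Fix any norm $\|\cdot\|$ on $\mathcal X$, with dual norm $\|\cdot\|_\star$. A norm-constrained optimizer obtains its direction from a linear minimization oracle (LMO):

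$$x^{t+1}=x^t+\eta^t\operatorname{LMO}(g^t),\qquad \operatorname{LMO}(g)\in\operatorname*{arg\,min}_{\|q\|=1}\langle g,q\rangle. \tag{2}$$

By homogeneity, $\operatorname{LMO}(g)$ also minimizes $\langle g,\cdot\rangle$ over the whole unit ball. The Euclidean, $\ell_\infty$ and spectral norms give the directions of normalized gradient descent, signSGD and Muon.

Riabinin et al. (2026) study (2) when the curvature bound $\mathcal K(x^t)$ depends on the gap $\Delta^t:=f(x^t)-f^\star$. Their main result (their Theorem 1) gives a schedule with warm-up and decay for which

$$T^2\Delta^T\le 2D^2\sum_{t=0}^{T-1}\mathcal K(x^t),$$

where $D$ bounds the distance to $x^\star$. They first estimate $1/\Delta^T$, which brings in the harmonic mean of the curvatures, and then pass to the arithmetic mean. Weight decay receives a separate, longer analysis. This suggests two questions:

*(i) Can the bound be proved directly, with step $t$ contributing just the term $2D^2\mathcal K(x^t)$?*

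*(ii) Does the same calculation cover weight decay?*

Both answers are positive. Our contributions are as follows:

- We prove the main theorem in full from two one-line inequalities, (7) and (8) in Appendix A.1.
- We obtain the weight-decay theorem by substituting into those inequalities. Its original restrictions $\rho>1$ and $\lambda\le\lambda_{\max}$ are not needed.
- We prove the stochastic bound on each sample path before taking expectations.

The proofs use only elementary facts and rely on no result from the cited papers.

## 2 Related Work

**Generalized smoothness and warm-up.** Alimisis et al. (2025) and Liu et al. (2025) explain warm-up for gradient descent through curvature bounds that grow with the gap. Riabinin et al. (2026) treat LMO methods and obtain a decay phase as well. The assumptions, schedules and rates below are theirs, and theirs is the only earlier proof of Theorem 1 that we know. Its reciprocal step is the classical treatment of the recursion $a_{t+1}\le a_t-ca_t^2$ (see Polyak, 1987).

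**Potential functions.** The closest precedent for our argument is Bansal and Gupta (2017, Section 3.1, "Take II"). They analyze gradient descent on an $L$-smooth convex function using the potential $t(t+1)\Delta^t$. Starting from a decrease of $\|\nabla f(x^t)\|_2^2/(2L)$ per step, they maximize a quadratic in the gradient norm. We take the idea of quadratic time weights from this line of work. The present schedule does not guarantee such a decrease, so our square is in the step length instead.

**Frank–Wolfe methods.** Standard analyses of adaptive Frank–Wolfe steps compare them with the auxiliary step $2/(t+2)$ and then solve a recurrence (Jaggi, 2013). Díaz Millán et al. (2025) do this for the star-convex functions of Nesterov and Polyak (2006). Rates involving the average of local smoothness estimates already appear in Pedregosa et al. (2020, Theorem 3).

**Weight decay.** Xie and Li (2024) identify normalized steepest descent with weight decay as Frank–Wolfe on a norm ball. Sfyraki and Wang (2025) develop this view for Lion and Muon. We use it in the proof of Theorem 2.

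## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 1 (star-convexity).** For every $x\in\mathcal X$ and $\beta\in[0,1]$,

$$f\big(x+\beta(x^\star-x)\big)\le(1-\beta)f(x)+\beta f^\star .$$

**Assumption 2 (gap-dependent smoothness).** There are constants $K_0,K_1,K_\rho\ge0$ and $\rho>0$ such that, for every $x,y\in\mathcal X$,

$$\|\nabla f(x)-\nabla f(y)\|_\star\le\mathcal K(x)\|x-y\|,$$

where $\mathcal K(x):=K_0+K_1(f(x)-f^\star)+K_\rho(f(x)-f^\star)^\rho$.

If $K_0=0$, taking $x=x^\star$ shows that $f$ is constant, and the schedules below read $0/0$. We therefore take $K_0>0$ in this section.

**Assumption 3 (bounded iterates).** For some $D>0$, every iterate satisfies $\|x^t-x^\star\|\le D$.

### 3.2 Deterministic Case without Weight Decay

**Theorem 1** (Riabinin et al., 2026). *Under Assumptions 1–3, run (2) with $g^t=\nabla f(x^t)$ and*

$$\eta^t=\frac{\Delta^t}{D\,\mathcal K(x^t)}.$$

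*Then $\Delta^t$ and $\mathcal K(x^t)$ are non-increasing, and for every $T\ge1$,*

$$\Delta^T\le\frac{2D^2\sum_{t=0}^{T-1}\mathcal K(x^t)}{T^2}\le\frac{2D^2\mathcal K(x^0)}{T}.$$

*For $\rho>1$, the schedule is a warm-up followed by a decay. Precisely, let*

$$\Delta':=\left(\frac{K_0}{(\rho-1)K_\rho}\right)^{1/\rho},$$

*with $\Delta'=\infty$ if $K_\rho=0$. Then $\eta^t$ is non-decreasing on the initial, possibly empty, range of indices where $\Delta^t\ge\Delta'$, and non-increasing on the remaining indices.*

**Discussion of Theorem 1.**

- **Idea of the proof.** Read the schedule as the identity $\Delta^t=D\mathcal K(x^t)\eta^t$ and follow the quantity $t^2\Delta^t$. Raising the weight from $t^2$ to $(t+1)^2$ costs a term linear in $(t+1)\eta^t$. Taking the step gains a term quadratic in $(t+1)\eta^t$. The net increase is therefore bounded, and the bound is exactly $2D^2\mathcal K(x^t)$.

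- **Comparison with the original proof.** Both proofs start from the same one-step decrease. The original then uses monotonicity to replace $(\Delta^t)^2$ by $\Delta^t\Delta^{t+1}$ and divides by this product, which requires nonzero gaps. It telescopes the reciprocals, applies Cauchy–Schwarz, discards $1/\Delta^0$ and inverts. We replace this chain by one completed square, whose sum is the theorem. A zero gap needs no separate treatment.

- **Comparison with the standard templates.** Unlike the Frank–Wolfe argument, ours introduces no comparison step and leaves no recurrence to solve. It is a variant of the argument of Bansal and Gupta, and we claim no new general technique. Compared with theirs, the gradient norm drops out, and the weight $t^2$ leaves no residual factor $(t+1)/(t+2)$ to estimate.

### 3.3 Deterministic Case with Weight Decay

With a weight-decay coefficient $\lambda>0$, the update is

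$$x^{t+1}=(1-\lambda\eta^t)x^t+\eta^t\operatorname{LMO}(g^t). \tag{3}$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda>0$ satisfy $\lambda\max(\|x^0\|,\|x^\star\|)\le1$. Run (3) with $g^t=\nabla f(x^t)$ and*

$$\eta^t=\frac{\lambda\Delta^t}{8\,\mathcal K(x^t)}.$$

*Then $\Delta^t$ and $\mathcal K(x^t)$ are non-increasing, and for every $T\ge1$,*

$$\Delta^T\le\frac{16\sum_{t=0}^{T-1}\mathcal K(x^t)}{\lambda^2T^2}\le\frac{16\,\mathcal K(x^0)}{\lambda^2T}.$$

*For $\rho>1$, the schedule has the shape described in Theorem 1.*

**Discussion of Theorem 2.**

- **Fewer hypotheses.** To ensure $\lambda\eta^t\le1$, Riabinin et al. (2026, Theorem 2) maximize the schedule over all possible gaps. For this they also assume $\rho>1$ and
$$\lambda^2\le\lambda_{\max}^2:=8\left(\rho\Big(\frac{K_0}{\rho-1}\Big)^{(\rho-1)/\rho}K_\rho^{1/\rho}+K_1\right).$$
We show that $\lambda\eta^t\le1/2$ holds automatically. In particular, Theorem 2 covers ordinary smoothness, $K_1=K_\rho=0$, where $\lambda_{\max}=0$.

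- **No second descent analysis.** The original proof introduces an intermediate point and uses both an upper and a lower quadratic estimate of $f$. We reuse the calculation for Theorem 1, with $D=2/\lambda$ and the curvature bound doubled.

## 4 Stochastic Extensions

Now let $f=\mathbb E_\xi[f_\xi]$ with differentiable $f_\xi$, and let $\|\cdot\|$ be the Euclidean norm. The update is

$$x^{t+1}=x^t-\eta^t\frac{g^t}{\|g^t\|},\qquad g^t=\nabla f_{\xi^t}(x^t). \tag{4}$$

The following assumption collects the hypotheses of Riabinin et al. (2026, Theorem 3).

**Assumption 4.** There are $K_0,K_1,K_\rho\ge0$ and $\rho>0$ for which the following holds almost surely. The function $f_\xi$ attains its minimum $f_\xi^\star$ at $x^\star$, is star-convex about $x^\star$, and satisfies

$$\|\nabla f_\xi(x)\|\le\mathcal K_\xi(x)\|x-x^\star\|\quad\text{for all }x,$$

where $\mathcal K_\xi(x):=K_0+K_1(f_\xi(x)-f_\xi^\star)+K_\rho(f_\xi(x)-f_\xi^\star)^\rho$.

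Write $D:=\|x^0-x^\star\|$, $\Delta_\xi^t:=f_{\xi^t}(x^t)-f_{\xi^t}^\star$ and $\mathcal K_\xi^t:=\mathcal K_{\xi^t}(x^t)$. When $\Delta_\xi^t=0$, we interpret the step as $\eta^t=0$ and $x^{t+1}=x^t$.

**Theorem 3.** *Under Assumption 4, run (4) with $\eta^t=\Delta_\xi^t/(D\mathcal K_\xi^t)$. Then, almost surely, for every $T\ge1$,*

$$\sum_{t=0}^{T-1}\Delta_\xi^t\le D^2\sqrt{\sum_{t=0}^{T-1}(\mathcal K_\xi^t)^2}. \tag{5}$$

*Consequently,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[\Delta_\xi^t]\le\frac{D^2}{T}\sqrt{\mathbb E\sum_{t=0}^{T-1}(\mathcal K_\xi^t)^2}.$$

*If $\Delta_\xi^t\le M$ almost surely for all $t$, the last expression is at most $D^2(K_0+K_1M+K_\rho M^\rho)/\sqrt T$.*

The bounds in expectation are those of Riabinin et al. Like them, we use the decrease in distance familiar from Polyak step sizes. The only simplification here is to postpone expectations to the last line.

## 5 Conclusion

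Under the warm-up schedule, step $t$ increases $t^2\Delta^t$ by at most $2D^2\mathcal K(x^t)$, and summing gives the main theorem. The original proof was already short, and ours removes its passage through reciprocals and harmonic means. For weight decay, the same calculation also removes a separate descent analysis and two hypotheses.

## References

- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- N. Bansal, A. Gupta (2017). Potential-function proofs for first-order methods. arXiv:1712.04581.
- R. Díaz Millán, O. P. Ferreira, J. Ugon (2025). Frank-Wolfe algorithm for star-convex functions. arXiv:2507.17272.
- M. Jaggi (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.
- Y. Liu, Y. Ge, R. Pan, A. Kang, T. Zhang (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
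- Y. Nesterov, B. T. Polyak (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108, 177–205.
- F. Pedregosa, G. Négiar, A. Askari, M. Jaggi (2020). Linearly convergent Frank-Wolfe with backtracking line-search. *AISTATS*. arXiv:1806.05123.
- B. T. Polyak (1987). *Introduction to Optimization*. Optimization Software.
- A. Riabinin, A. Veprikov, A. Bolatov, M. Takáč, A. Beznosikov (2026). Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.
- M.-E. Sfyraki, J.-K. Wang (2025). Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. arXiv:2506.04192.
- S. Xie, Z. Li (2024). Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454.

## Appendix A. Proofs

Star-convexity enters only through its usual first-order form:

$$\langle\nabla f(x^t),x^\star-x^t\rangle=\lim_{\beta\downarrow0}\frac{f(x^t+\beta(x^\star-x^t))-f(x^t)}{\beta}\le-\Delta^t. \tag{6}$$

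### A.1 Proof of Theorem 1

*Proof.* Fix $t$ and write $q=\operatorname{LMO}(g^t)$, $K=\mathcal K(x^t)$ and $\eta=\eta^t$, so that $\Delta^t=DK\eta$. Since $(x^\star-x^t)/D$ lies in the unit ball, (6) gives $\langle g^t,q\rangle\le-\Delta^t/D=-K\eta$. By Assumption 2,

$$\Delta^{t+1}-\Delta^t=\int_0^\eta\langle\nabla f(x^t+sq),q\rangle\,ds\le\int_0^\eta(-K\eta+Ks)\,ds=-\tfrac12K\eta^2. \tag{7}$$

Thus $\Delta^t$ is non-increasing, and hence so is $\mathcal K(x^t)$. Put $n=t+1$. From (7) and $n^2-t^2\le2n$,

$$n^2\Delta^{t+1}-t^2\Delta^t\le2nDK\eta-\tfrac12Kn^2\eta^2=2D^2K-\tfrac12K(n\eta-2D)^2. \tag{8}$$

Dropping the square and summing over $t<T$ gives

$$T^2\Delta^T\le2D^2\sum_{t=0}^{T-1}\mathcal K(x^t)\le2D^2T\,\mathcal K(x^0).$$

For the shape of the schedule, let $\rho>1$. The derivative of $u\mapsto u/(K_0+K_1u+K_\rho u^\rho)$ has the sign of $K_0-(\rho-1)K_\rho u^\rho$. This is negative for $u>\Delta'$ and positive for $u<\Delta'$. Since $\Delta^t$ is non-increasing, the two phases follow. ∎

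### A.2 Proof of Theorem 2

*Proof.* We first check by induction that $\|\lambda x^t\|\le1$. This is assumed for $t=0$. If it holds at time $t$, then $\|x^t-x^\star\|\le2/\lambda$. By (6), $\nabla f(x^\star)=0$ and Assumption 2,

$$\Delta^t\le\mathcal K(x^t)\|x^t-x^\star\|^2\le\frac{4\,\mathcal K(x^t)}{\lambda^2},$$

so $\lambda\eta^t\le1/2$. By (3), $\lambda x^{t+1}$ is then a convex combination of $\lambda x^t$ and $\operatorname{LMO}(g^t)$, and it lies in the unit ball.

Besides Assumption 2, the derivation of (7) and (8) used only the relations

$$x^{t+1}=x^t+\eta q,\quad \|q\|\le1,\quad K\ge\mathcal K(x^t),\quad \Delta^t=DK\eta,\quad \langle g^t,q\rangle\le-\Delta^t/D.$$

For the update (3), take

$$q=\tfrac12\big(\operatorname{LMO}(g^t)-\lambda x^t\big),\qquad \eta=2\eta^t,\qquad K=2\mathcal K(x^t),\qquad D=2/\lambda.$$

The first four relations are immediate. For the fifth, $\lambda x^\star$ lies in the unit ball, so by (6),

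$$\langle g^t,q\rangle\le\tfrac\lambda2\langle g^t,x^\star-x^t\rangle\le-\Delta^t/D.$$

Now (7) gives monotonicity. Summing (8) gives the rate, since $2D^2K=16\,\mathcal K(x^t)/\lambda^2$. As a function of the gap, the schedule is a positive multiple of the one in Theorem 1, so it has the same shape. ∎

### A.3 Proof of Theorem 3

*Proof.* Fix a sample path on which every $f_{\xi^t}$ has the properties in Assumption 4. Put $r_t=\|x^t-x^\star\|$, and suppose that $r_t\le D$, as is true for $t=0$.

If $\Delta_\xi^t>0$, then (6) applied to $f_{\xi^t}$ and Assumption 4 give

$$\langle g^t,x^t-x^\star\rangle\ge\Delta_\xi^t>0,\qquad 0<\|g^t\|\le D\mathcal K_\xi^t.$$

The step is therefore well defined, and $\langle g^t/\|g^t\|,\,x^t-x^\star\rangle\ge\eta^t$. Expanding $r_{t+1}^2$ using (4) yields

$$r_{t+1}^2\le r_t^2-(\eta^t)^2.$$

This also holds when $\Delta_\xi^t=0$. By induction it holds for every $t$, and so $\sum_t(\eta^t)^2\le D^2$. By Cauchy–Schwarz,

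$$\sum_{t=0}^{T-1}\Delta_\xi^t=D\sum_{t=0}^{T-1}\mathcal K_\xi^t\eta^t\le D^2\sqrt{\sum_{t=0}^{T-1}(\mathcal K_\xi^t)^2},$$

which is (5). Taking expectations and using $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$ gives the second bound. The last claim follows from $\mathcal K_\xi^t\le K_0+K_1M+K_\rho M^\rho$. ∎
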